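# Hardness Thresholds for Approximating Min-Sum k-Clustering on Graphs of Small Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Min-Sum $k$-Clustering problem ($k$-MSC) asks for a partition of the $n$ vertices of an edge-weighted graph into $k$ clusters with the least total intra-cluster distance. Naderi, Rezapour and Salavatipour [ESA 2023] presented quasi-polynomial time approximation schemes (QPTASs) for several graph classes, with $k$ part of the input. We study how such schemes must depend on the treewidth and on the accuracy.

We prove that, for a constant $\epsilon_0>0$, it is NP-hard to approximate $k$-MSC within $1+\epsilon_0$ on graphs of treewidth $O(\sqrt{\log n})$. For every fixed $f\ge2$, we prove that approximation within $1+\Omega((\log n)^{-f/(f-1)})$ is NP-hard on graphs of treewidth $f$. Hence, unless NP has subexponential-time algorithms, an approximation scheme needs time doubly exponential in $f^2$, and, for fixed $f\ge 2$, doubly exponential in $(1/\epsilon)^{1-1/f}$. The case $f=2$ uses planar graphs. We also give a subexponential-time scheme which shows, under the same assumption, that the threshold $\sqrt{\log n}$ and the exponent $f/(f-1)$ are optimal.

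In particular, the running time stated by Naderi et al., which stays quasi-polynomial at polylogarithmic treewidth, cannot be achieved unless NP has quasi-polynomial time algorithms.

## 1 Introduction

Many clustering problems become easy when the metric comes from a graph with small separators. For a center-based objective such as $k$-median, one side of a separator needs to know little about the other: it suffices to know how far each separator vertex is from its nearest center. Approximation schemes for other metrics often exploit this by first embedding the input into a graph of polylogarithmic treewidth.

A pairwise objective asks more of a separator. Every pair of points in a cluster takes its own shortest route across it. The cost of joining two parts of a cluster therefore depends on how both parts are distributed around the separator. This paper measures how much information such a distribution carries and turns the answer into hardness results.

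Formally, let $G=(V,E)$ be a connected graph on $n$ vertices with nonnegative edge lengths and shortest-path metric $d$. For $C\subseteq V$, let $D(C)=\sum_{\{u,v\}\subseteq C}d(u,v)$. In **Min-Sum $k$-Clustering** ($k$-MSC) we are given $G$ and $k$, and we seek a partition $C_1,\dots,C_k$ of $V$ that minimizes $\sum_iD(C_i)$. We allow empty clusters, which does not change the optimum. We write $\mathrm{QP}=\mathrm{DTIME}(2^{\operatorname{polylog}n})$ and $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$. Logarithms are binary.

### Related Works

The problem goes back to Sahni and Gonzalez [22]. In general metrics, Bartal et al. [5] obtained a polylogarithmic approximation ratio, and Behsaz et al. [6] improved it to $O(\log n)$. For fixed $k$ there is a PTAS [12], and Karthik et al. [17] recently gave a scheme that is fixed-parameter tractable in $k$. Dallal and Krauthgamer [10] constructed coresets in doubling metrics.

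Guruswami and Indyk [15] ruled out a PTAS in general metrics unless $\mathrm P=\mathrm{NP}$. Cohen-Addad et al. [9] raised the hardness factor to $1.415$ under randomized reductions. Neither result restricts the treewidth. We know of no earlier inapproximability result for graphs of polylogarithmic treewidth, and of no earlier doubly exponential lower bound in $1/\epsilon$ for this problem.

Our starting point is the work of Naderi, Rezapour and Salavatipour [20], who describe each cluster by a few hubs. For treewidth $f$ they state a $(1+\epsilon)$-approximation in time
$$n^{O\left(f^2+(\log n/\epsilon)^{\sigma+1}\right)},\qquad \sigma=O(1/\epsilon).\tag{1}$$
They apply it with polylogarithmic $f$ to derive QPTASs for doubling, bounded highway dimension and minor-free metrics.

Two earlier doubly exponential lower bounds are close in spirit to ours. Bansal et al. [4] encode matching problems in vectors of logarithmic dimension for vector scheduling. Foucaud et al. [13] route an instance through a separator of logarithmic size for Metric Dimension and related problems.

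### Our Results and Techniques

Our first result concerns the dependence on the treewidth.

▶ **Theorem 1.** *There is a constant $\epsilon_0>0$ such that it is NP-hard to approximate $k$-MSC within $1+\epsilon_0$ on graphs of treewidth $O(\sqrt{\log n})$. More generally, for each fixed $\alpha\in(0,1]$ there is $c>0$ such that approximation within $1+c/(\log n)^{1-\alpha}$ is NP-hard on graphs of treewidth $O((\log n)^{\alpha/2})$. Edge lengths from $\{3,4,5,6,108\}$ suffice.*

Our second result concerns the dependence on the accuracy.

▶ **Theorem 2.** *For each fixed $f\ge2$ there is $c>0$ such that it is NP-hard to approximate $k$-MSC within $1+c/(\log n)^{f/(f-1)}$ on graphs of treewidth at most $f$. For $f=2$ the graphs are series-parallel, and hence planar.*

▶ **Corollary 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.*

*(i) No $(1+\epsilon_0)$-approximation for $k$-MSC runs in time $\exp(2^{o(f^2)}n^{o(1)})$, where $f$ is the treewidth. None runs in quasi-polynomial time on all graphs of treewidth at most $\log\log n$.*

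*(ii) For fixed $f\ge2$, no approximation scheme for treewidth $f$ runs in time $\exp\big(2^{o((1/\epsilon)^{1-1/f})}n^{o(1)}\big)$.*

The next theorem matches both exponents.

▶ **Theorem 4.** *For each $\gamma>0$ there is a deterministic algorithm that, given a graph of treewidth $f\geq 1$, an integer $k$ and $\epsilon\in(0,1/2)$, finds a $(1+\epsilon)$-approximate solution of $k$-MSC. Its running time is $\exp(n^\gamma2^Q)$ times a polynomial in the input size, where both of the following hold:*

*(a) $Q=O_\gamma(f^2\epsilon^{-7})$;*

*(b) $Q=O_{\gamma,f}\big((1/\epsilon)^{1-1/f}\log^{2f}(1/\epsilon)\big)$.*

This algorithm is not a QPTAS. Its purpose is to locate the onset of NP-hardness. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no constant factor above $1$ is NP-hard at treewidth $o(\sqrt{\log n})$. Under the same assumption, no factor $1+(\log n)^{-a}$ with $a<f/(f-1)$ is NP-hard at fixed treewidth $f\ge2$.

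Theorem 1 implies that the running time (1) is unattainable unless $\mathrm{NP}\subseteq\mathrm{QP}$. Section 5 explains which claims of [20] are affected.

The lower bounds rest on one observation. Suppose two points on opposite sides of a separator have distance vectors $a,b\in\mathbb R^f$ to it. Their distance is then $\min_t(a_t+b_t)$. Averaged over two sets of points, this expression can compute the inner product of two strings that are much longer than $f$. With a signal of constant strength the strings can have length $\Theta(f^2)$. For fixed $f$ and a signal of strength $\epsilon$, they can have length $\Theta((1/\epsilon)^{1-1/f})$. Strings of logarithmic length suffice to name the vertices of a hard instance and to test adjacency.

Section 2 turns any such inner-product encoding into a reduction, and Section 3 constructs the two encodings. Section 4 proves Theorem 4 by showing that a separator cannot carry much more information.

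## 2 The k-MSC Problem in Hub Graphs

We reduce from a gap version of partition into triangles, a source similar to that of [15]. Petrank [21] proved the following for some constants $B$ and $\delta_0>0$. Given a 3-dimensional matching instance in which every element lies in at most $B$ triples, it is NP-hard to distinguish whether there is a perfect matching or every matching misses at least a $\delta_0$ fraction of the elements. The next lemma is a standard consequence.

▶ **Lemma 5.** *There are constants $\Delta$ and $\delta>0$ such that, for a graph $H$ on $[N]$ with $3\mid N$ and maximum degree at most $\Delta$, it is NP-hard to distinguish the following cases.*

- *Yes: $[N]$ can be partitioned into triangles of $H$.*
- *No: in every partition of $[N]$ into triples, at least $\delta N$ triples are not triangles.*

**Proof.** We use the gadget of Garey and Johnson [14]. For each triple $\{x_1,x_2,x_3\}$ of the matching instance, add nine vertices $a_i,b_i,c_i$ ($i=1,2,3$) and the triangles $x_ia_ib_i$, $a_ib_ic_i$ and $c_1c_2c_3$. The degrees are bounded, and $N$ is linear in the number of elements.

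There are exactly two ways for disjoint triangles to cover the nine new vertices. One uses $c_1c_2c_3$ and covers all three $x_i$, and the other covers none of them. So a perfect matching gives a partition into triangles.

Conversely, suppose a partition has $t$ triples that are not triangles. Its triangles leave $3t$ vertices uncovered, so they cover the nine new vertices in all but $3t$ gadgets. The gadgets covered in the first way form a matching that misses at most $3t+9t$ elements. Thus $t=\Omega(N)$ in the negative case. ◀

For multisets $\mathcal A,\mathcal B$ of vectors in $\mathbb R^f$, let $M(\mathcal A,\mathcal B)$ be the average of $\min_t(a_t+b_t)$ over $a\in\mathcal A$ and $b\in\mathcal B$.

▶ **Definition 6.** *Let $f\ge2$ and $0<\beta\le1$. An **$(f,m,\beta)$-encoding** assigns to each $z\in\{\pm1\}^m$ two multisets $\mathcal A(z),\mathcal B(z)$ of vectors in $[0,1]^f$, all of the same size, such that for some functions $\varphi,\psi$,*
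$$M(\mathcal A(z),\mathcal B(z'))=\varphi(z)+\psi(z')-\beta\,\frac{\langle z,z'\rangle}{m}\qquad\text{for all }z,z'.$$

### 2.1 From an Encoding to a Hard Instance

Fix $H$ as in Lemma 5 and an $(f,m,\beta)$-encoding with $m\ge C_0\log N$, where $C_0$ is a large constant.

**Codewords.** Let $\theta=\delta/(4\Delta)$. Choose $z_0,\dots,z_N\in\{\pm1\}^m$ with $|\langle z_i,z_j\rangle|\le\theta m$ for $i\ne j$. By Hoeffding's inequality, each chosen word excludes at most a fraction $2e^{-\theta^2m/2}<1/N$ of all words. A greedy search therefore succeeds in time $\operatorname{poly}(N,2^m)$.

**Vectors.** List the neighbors of each $i\in[N]$, and pad the list to length $\Delta$ with the index $0$. Let $s=(-1,1,0,\dots,0)$. The multiset $\mathcal U_i$ has two halves:

- the first half consists of $\Delta$ copies of $\mathcal A(z_i)+s$;
- the second half consists of $\mathcal B(z_j)-s$ for each entry $j$ of the list of $i$.

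Replicate all vectors equally often, so that every $\mathcal U_i$ has the same size $L$, to be chosen below. All coordinates lie in $[-1,2]$.

**The hub graph.** Fix a constant $\ell\ge108$, and create **hubs** $h_1,\dots,h_f$. For each $i\in[N]$ create an **item**, which consists of **ports** $w_{i,1},\dots,w_{i,f}$ and one **terminal** for each $u\in\mathcal U_i$. For every $t\in[f]$:

- join $w_{i,t}$ to $h_t$ by a long edge of length $\ell$;
- join each terminal $u$ of item $i$ to $w_{i,t}$ by an edge of length $4+u_t\in[3,6]$.

Call this graph $G$, and set $k=N/3$.

The treewidth of $G$ is at most $f$. To see this, start with the bag $\{h_1,\dots,h_f\}$. For each $i$, attach the path of bags $\{w_{i,1},\dots,w_{i,t},h_t,\dots,h_f\}$ for $t=1,\dots,f$. To the last of these, attach a bag $\{w_{i,1},\dots,w_{i,f},u\}$ for each terminal $u$ of the item. For $f=2$ the graph is series-parallel between $h_1$ and $h_2$.

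Two vertices of one item are at distance at most $12$. For terminals $u,v$ of different items,
$$d(u,v)=2\ell+8+\min_t(u_t+v_t).\tag{2}$$
Indeed, a path through two hubs has length at least $4\ell>2\ell+12$. Inside an item, the direct edge is the shortest route from a terminal to a port, since any other route has at least three edges.

### Analysis

A clustering of the terminals is **canonical** if every cluster consists of all terminals of exactly three items.

▶ **Lemma 7.** *Every partition of the terminals into $k$ clusters costs at least as much as some canonical clustering.*

**Proof.** By (2), the distance between two terminals is $2\ell\cdot\mathbf 1[\text{different items}]+\kappa(u,v)$ with $0\le\kappa\le12$. Let $x_{ic}$ be the fraction of the terminals of item $i$ that lie in cluster $c$, and let $y_c=\sum_ix_{ic}$. Put
$$U_1=\sum_c(y_c-3)^2,\qquad U_2=\sum_i\Big(1-\sum_cx_{ic}^2\Big),\qquad U=U_1+U_2.$$
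Since $\sum_cy_c=3k$, the first term of the distance contributes
$$\ell L^2\Big(\sum_cy_c^2-\sum_{i,c}x_{ic}^2\Big)=\ell L^2(6k+U).$$

Move each item entirely to a cluster that holds its largest share. As $\sum_cx_{ic}^2\le\max_cx_{ic}$, at most $U_2L$ terminals move. If cluster $c$ now has $n_c$ items, then $\sum_c|n_c-y_c|\le2U_2$. Moreover,
$$|n_c-3|\le2|n_c-y_c|+4(y_c-3)^2.$$
This holds because, when $n_c\neq3$, either $|n_c-y_c|$ or $|y_c-3|$ is at least $|n_c-3|/2\ge1/2$. Thus $\sum_c|n_c-3|\le4U$, and moving at most $2U$ further items makes the clustering canonical.

In total at most $3UL$ terminals move, and each ends in a cluster of size $3L$. The contribution of $\kappa$ therefore rises by at most $108UL^2$. The contribution of the first term falls by $\ell UL^2$. ◀

▶ **Lemma 8.** *There are constants $C_1,c>0$, depending only on $\ell$, such that the following holds whenever $L\ge C_1f/\beta$. There is a threshold $\tau>0$, computable from the construction, such that the optimum of $(G,k)$ is at most $\tau$ in the Yes case and exceeds $(1+c\beta)\tau$ in the No case.*

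**Proof.** We first compute $M(\mathcal U_i,\mathcal U_j)$ for $i\ne j$.

If $u$ and $v$ both come from first halves, then $u_1+v_1\le0$ and the other coordinates of $u+v$ are nonnegative. The minimum is therefore $u_1+v_1$. Likewise, it is $u_2+v_2$ if both come from second halves. Such pairs contribute a term that depends only on $i$ plus the corresponding term for $j$.

A quarter of the pairs take $u$ from the first half of $\mathcal U_i$ and $v$ from the second half of $\mathcal U_j$. Here the shifts cancel and Definition 6 applies. Apart from the $\varphi$ and $\psi$ terms, these pairs contribute $-\frac{\beta}{4\Delta}\sum_{j'}\langle z_i,z_{j'}\rangle/m$, where $j'$ runs over the list of $j$. The sum differs from $\mathbf 1[ij\in H]$ by at most $\Delta\theta=\delta/4$. The last quarter is symmetric. So there are numbers $r_1,\dots,r_N$ with
$$M(\mathcal U_i,\mathcal U_j)=r_i+r_j-\frac{\beta}{2\Delta}\big(\mathbf 1[ij\in H]\pm\delta/4\big).\tag{3}$$

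A canonical clustering corresponds to a partition of $[N]$ into triples. The triples contain $N$ pairs, and each index lies in two of these pairs. If $e$ of the pairs are edges of $H$, then by (2) and (3) the cost is
$$\Phi-\frac{\beta L^2}{2\Delta}\,(e\pm\delta N/4).$$
Here $\Phi$ is $L^2\big((2\ell+8)N+2\sum_ir_i\big)$ plus the sum of the distances between terminals of the same item. It does not depend on the partition.

Let $\tau_0=\Phi-\frac{\beta L^2}{2\Delta}(N-\delta N/4)$ and $\tau_1=\beta\delta NL^2/(8\Delta)$. In the No case we always have $e\le N-\delta N$, so every canonical clustering costs at least $\tau_0+2\tau_1$. By Lemma 7, so does every clustering of $V$, even if we count only its terminals.

In the Yes case, some canonical clustering has $e=N$ and costs at most $\tau_0$. Add each port to the cluster of its item, and add the hubs to any one cluster. There are at most $2Nf$ added vertices, each cluster has at most $7L$ vertices, and all distances are at most $3\ell$. The added cost is at most $42\ell NfL$, which is at most $\tau_1$ for large $C_1$.

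Take $\tau=\tau_0+\tau_1$. Every canonical clustering costs $\Theta(\ell NL^2)$ and differs from $\tau$ by at most $NL^2$. Hence $\tau=\Theta(\ell NL^2)$ and $\tau_1/\tau=\Omega(\beta/\ell)$. ◀

## 3 Hardness of k-MSC in Metrics of Small Treewidth

We now construct encodings with $m=\Theta(\log N)$. In both constructions the multiset sizes, $f$ and $1/\beta$ are at most polylogarithmic in $N$, and all the data are explicit. We can thus take $L=\operatorname{polylog}N$. The reduction then runs in deterministic polynomial time, and $\log n=\Theta(\log N)$.

### 3.1 Graphs of Treewidth $O(\sqrt{\log n})$

Arrange a string as a matrix. One side reveals a random row, the other reveals a random column, and they compare the common entry. This idea comes from simultaneous-message protocols for equality [1, 2]. A related quadratic encoding appears in lower bounds for itemset frequency sketches [19]. The next lemma shows that a shortest path can perform the comparison.

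▶ **Lemma 9.** *For all integers $q\ge1$ and $j\ge0$ there is a $(2q+2j,\ 2^jq^2,\ 2^{-j-2})$-encoding by multisets of $2^jq$ zero-one vectors.*

**Proof.** Write the entries of $z$ as $z_{w,r,c}$, with an address $w\in\{0,1\}^j$, a row $r\in[q]$ and a column $c\in[q]$. Vectors have one coordinate for each row, one for each column, and one for each pair in $[j]\times\{0,1\}$. We specify a vector by its zeros.

- For each $(w,r)$, the multiset $\mathcal A(z)$ has a vector that is zero at row $r$, at the columns $c$ with $z_{w,r,c}=-1$, and at the pairs $(i,w_i)$.
- For each $(w',c)$, the multiset $\mathcal B(z')$ has a vector that is zero at column $c$, at the rows $r$ with $z'_{w',r,c}=1$, and at the pairs $(i,1-w'_i)$.

For two such vectors, $\min_t(a_t+b_t)$ is $0$ if they have a common zero, and $1$ otherwise. They have no common zero exactly when $w=w'$, $z_{w,r,c}=1$ and $z'_{w,r,c}=-1$. Hence
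$$M(\mathcal A(z),\mathcal B(z'))=\frac1{(2^jq)^2}\sum_{w,r,c}\frac{(1+z_{w,r,c})(1-z'_{w,r,c})}4 .$$
The only term that involves both strings is $-2^{-j-2}\langle z,z'\rangle/(2^jq^2)$. ◀

**Proof of Theorem 1.** Let $2^j$ be the least power of two that is at least $(\log N)^{1-\alpha}$, and let $q=\lceil(C_0\log N/2^j)^{1/2}\rceil$. Lemma 9 gives
$$C_0\log N\le m=O(\log N),\qquad f=O((\log N)^{\alpha/2}),\qquad\beta=\Omega((\log N)^{\alpha-1}).$$
Apply Lemmas 5 and 8 with $\ell=108$. For $\alpha=1$ we have $\beta=1/4$, which gives the constant $\epsilon_0$. ◀

### 3.2 Graphs of Fixed Treewidth

With a fixed number of hubs, we store the string in small variations of the edge lengths. The tool is a mixed difference of the minimum function. For $T\subseteq[f]$, let $\mathbf 1_T$ be its indicator vector. For every $y\in\mathbb Z_{\ge0}^f$,
$$\sum_{T\subseteq[f]}(-1)^{f-|T|}\min_t\,(y+\mathbf 1_T)_t=\mathbf 1[y_1=\dots=y_f].\tag{4}$$
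To verify this, write $\min_ty_t=\sum_{i\ge1}\prod_t\mathbf 1[y_t\ge i]$. Taking the difference in every coordinate turns the right side into $\sum_{i\ge1}\prod_t\mathbf 1[y_t=i-1]$.

▶ **Lemma 10.** *For all integers $f\ge2$ and $q\ge1$ there is an $(f,m,\beta)$-encoding with $m=q^{f-1}$ and $\beta=2^{-f}/((q+1)q^{f-1})$, by multisets of size $2^{f-2}m$.*

**Proof.** Index the entries of a string by the grid points $p\in[q]^{f-1}\times\{0\}$. We describe vectors in $[0,q+1]^f$ and divide them by $q+1$ at the end.

- For each $p$, the multiset $\mathcal A(z)$ has $2^{f-2}$ copies of $p+\mathbf 1_{\{1\}}$ if $z_p=1$, and $2^{f-2}$ copies of $p$ if $z_p=-1$.
- For each $p'$, the multiset $\mathcal B(z')$ has the $2^{f-2}$ vectors $q\mathbf 1_{[f]}-p'+\mathbf 1_S$ with $S\subseteq\{2,\dots,f\}$ and $(-1)^{f-|S|}=z'_{p'}$.

Fix $p,p'$, and let $y=p-p'+q\mathbf 1_{[f]}$. Average $\min_t(a_t+b_t)$ over the vectors created for $p$ and $p'$. The result is a function of the two signs $z_p,z'_{p'}$, and so it is a multilinear polynomial in them. To get the coefficient of $z_pz'_{p'}$, multiply by $z_pz'_{p'}$ and average over the four choices of signs. This gives
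$$-2^{-f}\sum_{T\subseteq[f]}(-1)^{f-|T|}\min_t\,(y+\mathbf 1_T)_t .$$
Since $y_f=q$, the coordinates of $y$ are all equal exactly when $p=p'$. By (4), the coefficient is $-2^{-f}\mathbf 1[p=p']$.

Now average over all $m^2$ pairs $p,p'$ and rescale. The only term that involves both strings is $-2^{-f}\langle z,z'\rangle/((q+1)m^2)$. ◀

**Proof of Theorem 2.** Take $q=\lceil(C_0\log N)^{1/(f-1)}\rceil$ in Lemma 10. Then $C_0\log N\le m=O_f(\log N)$ and $\beta=\Omega_f((\log N)^{-f/(f-1)})$. Apply Lemmas 5 and 8. ◀

**Proof of Corollary 3.** The instances of Theorem 1 with $\alpha=1$ have $f^2=O(\log n)$. Those of Theorem 2 have $(1/\epsilon)^{1-1/f}=\Theta(\log n)$. Either doubly exponential running time would therefore solve an NP-hard problem in time $\exp(n^{o(1)})$.

For the second claim of (i), note that Lemma 8 allows $L$ to be arbitrarily large. In the proof of Theorem 1, increase $L$ until $n\ge2^{2^f}$. Since $f=O(\sqrt{\log N})$, we have $n\le\exp(N^{o(1)})$. Time quasi-polynomial in $n$ is then also $\exp(N^{o(1)})$. ◀

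## 4 A Matching Approximation Scheme

In this section we prove Theorem 4. We first bound the number of ways in which a partial cluster can look from across a separator. We then run a dynamic program on these types.

**Preprocessing.** Guess the largest intra-cluster distance $w$ of an optimal solution. If $w=0$, grouping the vertices at distance zero is optimal. Otherwise $w\le\mathrm{OPT}\le n^2w/2$. Truncate every edge length at $3n^2w$, and round it up to a positive multiple of $\epsilon w/n^3$.

The optimum grows by a factor of at most $1+\epsilon$. A $(1+\epsilon)$-approximate solution of the new instance costs less than $3n^2w$, so its shortest paths use no truncated edge. Its original cost is therefore at most its new cost. After scaling, we may assume that the edge lengths are positive integers of size $O(n^5/\epsilon)$.

### 4.1 The Number of Partial Cluster Types

Write $d(A,x)=\sum_{a\in A}d(a,x)$, $\bar d(A,x)=d(A,x)/|A|$ and $d(A,A')=\sum_{x\in A'}d(A,x)$. Two sets $A,A'$ are **$\eta$-similar on $X$** if
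$$e^{-\eta}d(A,x)\le d(A',x)\le e^\eta d(A,x)\qquad\text{for all }x\in X.$$
Throughout, $0<\eta\le\epsilon$.

Part (a) of the next lemma uses sampling, as do the coresets of Baker et al. [3]. Part (b) uses the small entropy of multivariate distribution functions (see [7]), of which we prove the weak form that we need.

▶ **Lemma 11.** *Let $P,X\subseteq V$ be disjoint, and let $B$ be a set of $g\ge1$ vertices that meets every $P$–$X$ path. The subsets of $P$ can be divided into at most $(\log n)^{g+3}2^Q$ classes so that any two sets in one class are $\eta$-similar on $X$. One can take*

*(a) $Q=O(g^2\eta^{-7})$, or*

*(b) $Q=O_g\big((1/\eta)^{1-1/g}\log^{2g}(1/\eta)\big)$.*

**Proof.** It suffices to obtain $O(\eta)$-similarity for small $\eta$, where in (b) the constant may depend on $g$. The empty set forms its own class. Identify $B$ with $[g]$, and write $x_t=d(x,t)$ for $x\in X$. Then $d(a,x)=\min_t(d(a,t)+x_t)$ for all $a\in P$.

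*Reduction to a grid.* For nonempty $A\subseteq P$, let $c\in A$ minimize $d(A,c)$. Let $\rho$ be the least power of two that is at least $\max\{1,\bar d(A,c)\}$. For $x\in X$ we have $\bar d(A,x)\ge1$, and the triangle inequality gives $\bar d(A,c)\le2\bar d(A,x)$. Hence
$$\rho\le4\bar d(A,x),\qquad d(c,x)\le3\bar d(A,x).\tag{5}$$

Call $a\in A$ *far* if $d(a,c)>\rho/\eta$. At most $\eta|A|$ points are far. Let $o_A=|A|^{-1}\sum_{a\text{ far}}d(a,c)$, so that $o_A\le\rho$. Set $a^*=c$ if $a$ is far, and $a^*=a$ otherwise.

Define $\tilde a\in\mathbb R^g$ by rounding each $d(a^*,t)+\eta\rho$ up to an integer power of $1+\eta$. Let $\mu_A$ be the distribution of $\tilde a$ for a uniform $a\in A$, and put
$$F_A(y)=\mathbb E_{v\sim\mu_A}\min_t(v_t+y_t)\qquad(y\in\mathbb R^g).$$
For a far point, $|d(a,x)-d(a,c)-d(c,x)|\le2d(c,x)$. For every point,
$$d(a^*,x)\le\min_t(\tilde a_t+x_t)\le(1+\eta)\big(d(a^*,x)+\eta\rho\big).\tag{6}$$
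Together with (5), these bounds give
$$o_A+F_A(x)=(1\pm O(\eta))\,\bar d(A,x).\tag{7}$$

First classify the sets by $\rho$, $\tilde c$, $\lfloor\log_{1+\eta}|A|\rfloor$ and $\lfloor o_A/(\eta\rho)\rfloor$. This gives at most $(\eta^{-O(1)}\log n)^{g+3}$ classes. Fix one of them. The function $\lambda(x)=\min_t(\tilde c_t+x_t)$ is the same for all its members. By (5) and (6), $\lambda(x)=O(\bar d(A,x))$.

Since $d(a^*,c)\le\rho/\eta$, each $\tilde a_t$ is within a factor $K=4/\eta^2$ of $\tilde c_t$. So all the measures $\mu_A$ of the class are supported on one grid $\Gamma$, which has $W=O(\eta^{-2})$ values in each coordinate. For $v\in\Gamma$ we have $\min_t(v_t+x_t)\le K\lambda(x)$.

By (5) and (7), two members are $O(\eta)$-similar at $x$ as soon as
$$|F_A(x)-F_{A'}(x)|=O(\eta)\,(\rho+\lambda(x)).\tag{8}$$

*Part (a).* We have
$$F_A(x)=\int_0^{K\lambda(x)}\mu_A\{v:\ v_t>\tau-x_t\text{ for all }t\}\,d\tau.$$
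The sets in the integrand are orthants, a family of VC-dimension $g$. For a family of this dimension and any distribution, there is a multiset of $O(g/\xi^2)$ support points whose uniform distribution approximates the measure of every set in the family within $\xi$ [18].

Take $\xi=\eta/K$, and refine the class by such a multiset for $\mu_A$. There are $W^{O(g^2/\xi^2)}=2^{O(g^2\eta^{-7})}$ outcomes. Equal outcomes give $|F_A(x)-F_{A'}(x)|\le2\eta\lambda(x)$, which is (8).

*Part (b).* Let $\xi=\eta^{1-1/g}$. We record the gradient of $F_A$ to accuracy $\xi$, and then the values of $F_A$ on a coarse net.

The function $F_A$ is continuous and piecewise linear. Outside finitely many hyperplanes,
$$\frac{\partial F_A}{\partial y_t}=\mu_A\{v:\ v_j-v_t>y_t-y_j\text{ for all }j\ne t\}.\tag{9}$$
Fix $t$. Each difference $v_j-v_t$ takes at most $W^2$ values on $\Gamma$, which we rank in increasing order. A *box* is the set of $v\in\Gamma$ whose $g-1$ ranks lie in prescribed dyadic intervals. There are $W^{O(g)}$ boxes. For some $J=O(\log W)^{g-1}$, every $v$ lies in at most $J$ boxes, and every set in (9) is a disjoint union of at most $J$ boxes.

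For every $t$ and every box $R$, record $\lfloor\mu_A(R)J/\xi\rfloor$. For each $t$ these integers sum to at most $J^2/\xi$. The number of possible records is thus at most
$$W^{O(g^2J^2/\xi)}=2^{O_g(\xi^{-1}\log^{2g-1}(1/\eta))}.$$
If $A$ and $A'$ have equal records, then by (9) all partial derivatives of $F_A-F_{A'}$ are at most $\xi$ in absolute value. So this difference is $g\xi$-Lipschitz in the $\ell_\infty$ norm. It is also unchanged when the same number is added to all coordinates.

Suppose first that $\lambda(x)>\rho/\eta$. Then (6) gives $\bar d(A,x)=d(c,x)\pm\rho=(1\pm O(\eta))\lambda(x)$ for every member $A$. So all members are already $O(\eta)$-similar at $x$.

Give each remaining $x$ a *scale*, namely the least $r\in\{\rho,2\rho,4\rho,\dots\}$ with $\lambda(x)\le r$. There are $O(\log(1/\eta))$ scales. The vertices of scale $r$ lie within distance $r$ of the point $c$ of any fixed member. Their vectors $(x_2-x_1,\dots,x_g-x_1)$ therefore lie in a cube of side $4r$. Cut this cube into $O_g(1/\xi)$ cells of side at most $\eta^{1/g}r$, and choose one test vertex $x'$ from each occupied cell.

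For each test vertex, record $\lfloor F_A(x')/(\eta\rho)\rfloor$, which is an integer between $0$ and $K/\eta^2$. This adds $O_g(\xi^{-1}\log^2(1/\eta))$ bits. If all records of $A$ and $A'$ agree, then comparing $x$ with the test vertex of its cell gives
$$|F_A(x)-F_{A'}(x)|\le\eta\rho+g\xi\,\eta^{1/g}r=\eta\rho+g\eta r.$$
Since $r\le\rho+2\lambda(x)$, this is (8). ◀

We apply Lemma 11 along a hierarchy of constant height, so that the errors accumulate only a constant number of times.

▶ **Lemma 12.** *Let $0<\gamma\le1$. In time $2^{\operatorname{poly}(f)}\operatorname{poly}(n)$ one can partition $V$ recursively into **pieces**, ending in singletons, with height $h=O(1/\gamma)$ and at most $b=2n^\gamma+f+1$ children per piece. For each piece $P$, any family of subsets of $P$ in which no two are $\eta$-similar on $V\setminus P$ has size at most $T=n^\gamma2^Q$. Here $Q$ obeys both bounds of Theorem 4, with $\eta$ in place of $\epsilon$.*

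**Proof.** Compute a tree decomposition of width $f$ [8], and contract it until no bag is contained in an adjacent bag. Adjacent bags then share at most $f$ vertices. Hence, for every bag $B$, each component of $G-B$ has at most $f$ neighbors in $B$. Duplicate bags to obtain a tree with $O(n)$ nodes and maximum degree three. Assign each vertex to one node whose bag contains it.

Split this tree recursively by deleting edges, as follows.

- In a subtree with at most three outgoing edges, delete an edge that leaves at most $3/4$ of the nodes on each side.
- In a subtree with four outgoing edges, delete an edge that leaves two of them on each side.

Both edges exist because the degrees are at most three. Every resulting subtree has at most four outgoing edges, and the depth is $O(\log n)$. Keep every $\lceil\gamma\log n\rceil$-th level of the recursion, together with its leaves. The pieces are the nonempty vertex sets assigned to the kept subtrees. Finally, split the piece of each single node into singletons.

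A singleton has only two subsets. For any other piece $P$, the set $V\setminus P$ is a union of at most four sets $X$, each separated from $P$ by a bag $B$. Apply Lemma 11(a) to each of them, and take the common refinement of the classes. This gives bound (a), because
$$(\log n)^{O(f)}\le2^{O(f^2+(\log\log n)^2)}\le n^\gamma2^{O_\gamma(f^2)}.$$

For bound (b) we need separators of size $f$ instead of $f+1$. A vertex $x\in X\setminus B$ is separated from $P$ by the neighbors of its component in $G-B$. A vertex $x\in X\cap B$ is separated from $P$ by $\{x\}$. So $X$ splits into at most $f+1$ sets, each separated from $P$ by a subset of $B$ of size at most $f$. Apply Lemma 11(b) to each, and again take the common refinement. ◀

### Dynamic Program

**Representatives.** We build a family $\mathcal R_P$ of subsets of each piece $P$ from the bottom up, in the style of merge-and-reduce [16]. For a singleton, $\mathcal R_P=\{\emptyset,P\}$.

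Suppose $P$ has children $P_1,P_2,\dots$. A **pattern** is a tuple $(R_1,R_2,\dots)$ with $R_i\in\mathcal R_{P_i}$, and its **price** is $\sum_{i<j}d(R_i,R_j)$. Among the unions $\bigcup_iR_i$ of the patterns, greedily choose a maximal family $\mathcal R_P$ in which no two sets are $\eta$-similar on $V\setminus P$. By Lemma 12, $|\mathcal R_P|\le T$. Map every pattern to a member of $\mathcal R_P$ that is $\eta$-similar to its union.

Every $C\subseteq V$ now has a representative $R_P(C)\in\mathcal R_P$, which depends only on $C\cap P$. For a singleton it is $C\cap P$. For any other piece it is the image of the pattern $(R_{P_i}(C))_i$. Let $\hat D(C)$ be the sum of the prices of these patterns over all pieces. The dynamic program minimizes $\sum_i\hat D(C_i)$ exactly.

**Table.** For a piece $P$ and a vector $\nu\in\mathbb Z_{\ge0}^{\mathcal R_P}$ with sum $k$, consider the partitions of $P$ into $k$ parts in which exactly $\nu(R)$ parts have representative $R$. The entry $\mathrm{Cost}[P,\nu]$ is the least total price of such a partition over $P$ and its descendants.

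**Base Case.** For a singleton, the entry is $0$ if $\nu(P)=1$, and $\infty$ otherwise.

**Recurrence.** Let $z$ assign nonnegative integer multiplicities with sum $k$ to the patterns of $P$. Let $\nu_i(z)$ count the $i$-th entries of these patterns, and let $\nu(z)$ count their images. Then
$$\mathrm{Cost}[P,\nu]=\min_{z:\ \nu(z)=\nu}\Big\{\operatorname{price}(z)+\sum_i\mathrm{Cost}[P_i,\nu_i(z)]\Big\}.$$
Every partition of $P$ yields such a $z$. Conversely, any partitions of the children with counts $\nu_i(z)$ can be joined as $z$ prescribes. So the recurrence is exact.

### Analysis

There are too many vectors $z$ to enumerate. The pigeonhole argument of Eisenbrand and Shmonin [11] shows that sparse ones suffice.

▶ **Lemma 13.** *The minimum in the recurrence, when finite, is attained by a vector $z$ with at most $(b+1)T\log(n+1)$ nonzero entries.*

**Proof.** Take a minimizer $z$ with smallest support. The vectors $\nu(z)$ and $\nu_i(z)$ are given by at most $(b+1)T$ linear forms with zero-one coefficients. On the indicator of a subset of the support, each form takes a value in $\{0,\dots,n\}$.

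If the support exceeds the stated bound, two distinct subsets give the same values. The difference $y$ of their indicators then vanishes under all the forms. Both $z+y$ and $z-y$ are feasible, so $\operatorname{price}(y)=0$. The entries of $y$ sum to zero, so one of them is negative. Adding $y$ repeatedly gives a minimizer with smaller support, a contradiction. ◀

**Proof of Theorem 4.** Similarity on $V\setminus P$ is preserved by disjoint unions, and $V\setminus P\subseteq V\setminus P_i$ for every child $P_i$. By induction, if $P$ has height $j$, then $R_P(C)$ is $j\eta$-similar to $C\cap P$ on $V\setminus P$.

For siblings $P_i,P_j$, replacing one argument at a time shows that $d(R_{P_i}(C),R_{P_j}(C))$ is within a factor $e^{2h\eta}$ of $d(C\cap P_i,C\cap P_j)$. Each pair of vertices is split between the children of exactly one piece. Thus $\hat D(C)$ is within a factor $e^{2h\eta}$ of $D(C)$. With $\eta=\epsilon/(8h)$, the computed partition has approximation ratio at most $e^{4h\eta}\le1+\epsilon$.

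A piece has at most $T^b$ patterns. By Lemma 13, it is enough to enumerate
$$\big(T^b(n+1)\big)^{(b+1)T\log(n+1)}=\exp\big(n^{O(\gamma)}2^{O(Q)}\big)$$
vectors for each piece. This also bounds the work of building the representatives. Rescaling $\gamma$ and $\epsilon$ by constants completes the proof. ◀

## 5 Consequences for Bounded Treewidth, Highway Dimension, and Minor-Free Metrics

All references to [20] below are to its conference version.

**Dependence on the treewidth.** For $\epsilon=\epsilon_0$ and $f=O(\sqrt{\log n})$, the bound (1) is quasi-polynomial. So Theorem 1 of [20], as stated, would imply $\mathrm{NP}\subseteq\mathrm{QP}$.

Our instances point to the step at issue. The dynamic program of [20] stores the load on each connection between adjacent bags as a total over all clusters. Consistency of these totals does not ensure that the load leaving one partial cluster reaches the partial cluster with which it is merged. In a hub graph all items have the same size, and the whole gap in (3) comes from which items are put together.

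The slower bound $n^{(\log n/\epsilon)^{f^2+\sigma+1}}$ mentioned in [20] is also unattainable with $\sigma=O(1/\epsilon)$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. For $\alpha=1/2$, Theorem 1 has $f^2+1/\epsilon=O(\sqrt{\log n})$, which makes this bound $\exp(n^{o(1)})$.

**Dependence on the accuracy.** Fix $a<1$. Suppose that each fixed treewidth had a scheme with running time $n^{O((\log n/\epsilon)^{\sigma+1})}$, where $\sigma=O(\epsilon^{-a})$. Choose $f\ge2$ with $1-1/f>a$. On the instances of Theorem 2, this running time is $\exp(n^{o(1)})$. So the exponent $\sigma=O(1/\epsilon)$ cannot be lowered to a smaller power of $1/\epsilon$ for all fixed treewidths, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

**Minor-free metrics.** By Theorem 2 with $f=2$, planar graphs have no scheme with running time $n^{\operatorname{poly}(\log n,1/\epsilon)}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$. Under the same assumption, the exponents in the minor-free bound $n^{\epsilon^{-O(1)}\log^{O(1)}n}$ of [20] cannot both be independent of $\epsilon$.

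**Highway dimension.** Fix a violation $\lambda\ge0$. A graph has highway dimension at most $f$ if, for every $r>0$ and every ball of radius $(4+\lambda)r$, some $f$ vertices hit all shortest paths in the ball that are longer than $r$.

Hub graphs with $\ell>12(4+\lambda)$ have this property. If $r\ge12$, every shortest path longer than $r$ contains a hub. If $r<12$, the ball is a single hub or lies within one item, and the ports of that item meet all its edges. So Theorem 2 and Corollary 3(ii) hold even when the treewidth and the highway dimension are both at most $f$, with $c$ depending also on $\lambda$.

**What is not ruled out.** Our lower bounds use large $k$, and they do not cover trees or doubling metrics. They do not exclude a QPTAS, or even a PTAS, for any fixed treewidth, highway dimension or excluded minor. They do show that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no QPTAS for arbitrary graphs of polylogarithmic treewidth from which such schemes could be derived as a black box.
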